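# SHARP RATES AND VARIABLE SELECTION FOR THE INERTIAL CENSOR-SEGAL ALGORITHM ON THE ELASTIC NET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Censor-Segal algorithm of Cui, Zhang and Ceng on the elastic net at its critical radius, when the selected columns are linearly dependent. We consider non-exceptional runs, whose component along these dependencies does not decay geometrically. With inertia at most $\theta<1$, their error is never $o(1/k)$. Under strict complementarity and the monotone inertia condition of those authors, it has exact order $k^{-1/2}$, as without inertia. Their on-line rule attains the order $1/k$, on an example and for an open set of starting points, once the relaxation $\rho$ exceeds $\sigma=(2+2\theta)/(1+2\theta)$. The same number governs variable selection. For regular problems with condition number $\kappa$ and constant parameters with $2\theta\le\rho<\sigma$, the support is found in finitely many steps if $\rho\kappa^2<\sigma$. Arbitrarily close above this threshold, a wrong variable can return forever.

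**Key Words and Phrases:** Split common fixed-point problem, inertial Censor-Segal algorithm, elastic net, lower bound, support identification.

**2020 Mathematics Subject Classification:** 47J25, 65K05, 90C25.

## 1. Introduction

The split common fixed-point problem (SCFP) asks for a fixed point $x$ of a mapping $U$ such that $Ax$ is a fixed point of a mapping $T$, where $A$ is linear. Censor and Segal [5] solved it by the iteration
$$x^{k+1}=U(x^k-\tau A^*(I-T)Ax^k),\qquad 0<\tau<2/\|A\|^2 .$$
Cui, Zhang and Ceng [7] added inertia and replaced $\tau$ by a norm-free step-size, of the kind introduced in [11]. Their application is the elastic net [16]:
$$\min \tfrac12\|Ax-y\|^2\quad\text{s.t.}\quad x\in C=\{x:(1-\lambda)\|x\|_1+\lambda\|x\|^2\le t\}.\tag{1.1}$$
Here $A\in\mathbb R^{m\times n}$ and $0<\lambda<1$. For this problem their algorithm reads
$$\left[\begin{array}{l}w^k=x^k+\theta_k(x^k-x^{k-1}),\\ x^{k+1}=P_C\big(w^k-\tau_kA^{\top}(Aw^k-y)\big),\end{array}\right.\qquad \tau_k=\rho_k\frac{\|Aw^k-y\|^2}{\|A^{\top}(Aw^k-y)\|^2},\tag{1.2}$$
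with $0\le\theta_k\le\theta<1$. They proved convergence in two situations. In the first, $\liminf\rho_k(2-\rho_k)>0$ and $\sum\theta_k\|x^k-x^{k-1}\|^2<\infty$, which they enforce by the on-line rule
$$\theta_k=\min\big\{\theta,\ \epsilon_k/\|x^k-x^{k-1}\|^2\big\},\qquad\epsilon_k=(k+1)^{-2}.\tag{1.3}$$
In the second,
$$\theta_k\uparrow\theta<\sqrt5-2,\qquad\liminf\rho_k(1-\rho_k)>0.\tag{1.4}$$
Inertia is meant to bring speed, and the elastic net is meant to select variables, but [7] proves neither a rate nor a selection result.

Let $t^*$ be the least value of the penalty on $\{x:Ax=y\}$. If $t<t^*$, the SCFP has no solution. If $t>t^*$ and $A$ is not injective, it has a continuum of solutions. We therefore work at the *critical radius* $t=t^*$, where the solution $\bar x$ is unique. We assume that the columns selected by $\bar x$ are linearly dependent. This is so when more variables than observations are selected, one of the situations for which the elastic net was designed.

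For non-inertial methods, Hölder error bounds give upper rates [4], and exact rates are known for alternating projections between tangent sets [3, 12]. On functions with quartic growth, the error $O(1/k)$ is associated with Nesterov-type damping [2], which corresponds to $\theta_k\to1$. The identification theorems of [8, 10] need the negative gradient at $\bar x$ to lie in the relative interior of the normal cone. Here that gradient is zero, so they do not apply. For a failure of identification without that condition, see [15].

In this paper we find how far the results of [7] can be improved on (1.1). Put
$$\sigma=\frac{2+2\theta}{1+2\theta},$$
the known stability limit of Nesterov's iteration on quadratics (see [6]). The statements below concern non-exceptional runs, defined in Section 3. For the parameter choices above, a run started at $x^0=x^1$ near $\bar x$ is non-exceptional unless $x^1$ lies in a proper affine subspace.

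- No choice of inertia in $[0,\theta]$ gives the error $o(1/k)$ (Theorem 4.1).
- Under (1.4) and strict complementarity, the exact order is $k^{-1/2}$ (Theorem 4.2).
- The rule (1.3) attains the order $1/k$ on an example when $\rho_k\equiv\rho>\sigma$ and $\lambda$ is close to 1 (Theorem 4.3). The gain comes from a sustained oscillation.
- On regular problems, every fixed step $\tau<\sigma/\|A\|^2$ selects the right variables. The norm-free step need not, and for constant parameters with $2\theta\le\rho<\sigma$ we find the exact threshold on the condition number (Theorems 5.1 and 5.2).

## 2. Preliminaries

The letters $c,K$ denote positive constants, independent of $k$, which may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Kb_k$ for large $k$. The condition number $\kappa$ is the ratio of the largest to the smallest nonzero singular value of $A$.

Let $y\ne0$ lie in the range of $A$. Set
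$$\alpha=\frac{1-\lambda}{2\lambda},\qquad G(x)=\tfrac12\|x\|^2+\alpha\|x\|_1 .$$
Then $\bar x$ minimizes $G$ subject to $Ax=y$, and at the critical radius $C=\{G\le G(\bar x)\}$. There are $\eta\in\mathbb R^m$ and $\bar s\in\partial\|\cdot\|_1(\bar x)$ such that
$$A^\top\eta=\bar x+\alpha\bar s .$$
Let $J$ be the support of $\bar x$, let $A_J$ be the corresponding submatrix, and put
$$r_J=\min_{j\in J}|\bar x_j|,\qquad N=\{u:Au=0,\ u_j=0\text{ for }j\notin J\}.$$

**Definition 2.1** The problem is *strict* if $\eta$ can be chosen so that $|\bar s_j|<1$ for all $j\notin J$; we then fix such a choice. It is *regular* if, in addition, $A_J$ has rank $m$.

The sublinear function
$$\Gamma(u)=\langle\eta,Au\rangle+\alpha\sum_{j\notin J}(|u_j|-\bar s_ju_j)$$
is invariant under translations by $N$. Expanding $G$ gives
$$G(\bar x+u)-G(\bar x)\ge\Gamma(u)+\tfrac12\|u\|^2,\quad\text{with equality if }\|u\|\le r_J.\tag{2.1}$$

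**Lemma 2.2** *If $\bar x+e\in C$, then $\|e\|^2\le2\|\eta\|\|Ae\|$. If the problem is strict, then also $\|e-P_Ne\|\le K\|Ae\|$.*

*Proof.* By (2.1),
$$\tfrac12\|e\|^2+\alpha\sum_{j\notin J}(1-|\bar s_j|)|e_j|\le\|\eta\|\|Ae\|.$$
It remains to note that $\|Au\|+\sum_{j\notin J}|u_j|$ is a norm on $N^\perp$. ∎

We shall use the following condition on the step-sizes:
$$0<\tau_-\le\tau_k\le\tau_+<\sigma/\|A\|^2,\quad\text{and either }\tau_-=\tau_+\text{ or }2\theta\tau_+\le\sigma\tau_-.\tag{2.2}$$
The next lemma adapts a familiar energy (see [14]) to variable steps.

**Lemma 2.3** *Let $D$ be closed and convex, and let $\varphi(x)=\frac12\|Ax-y'\|^2$ for some $y'$. Let $\Delta_k=x^k-x^{k-1}$, $w^k=x^k+\theta_k\Delta_k$ with $0\le\theta_k\le\theta<1$, and $x^{k+1}=P_D(w^k-\tau_k\nabla\varphi(w^k))$. Assume (2.2), and set*
$$V_k=\varphi(x^k)+\tfrac12\big\langle(\tau_{k-1}^{-1}I-\tfrac12A^\top A)\Delta_k,\Delta_k\big\rangle .$$
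*Then $V_k-\varphi(x^k)\asymp\|\Delta_k\|^2$. Moreover, whenever $x^k\in D$,*
$$V_{k+1}\le V_k-c\big(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2\big).$$

*Proof.* The first claim follows from $\sigma\le2$. Put $H=A^\top A$, $\beta=1/\tau_k$ and $\beta'=1/\tau_{k-1}$. The projection inequality, tested at $x^k$, gives
$$\langle\nabla\varphi(w^k),\Delta_{k+1}\rangle\le\beta\langle\theta_k\Delta_k-\Delta_{k+1},\Delta_{k+1}\rangle.$$
Since $\varphi$ is quadratic, it follows that
$$V_{k+1}-V_k\le-\tfrac12\langle(\beta-\tfrac H2)\Delta_{k+1},\Delta_{k+1}\rangle-\tfrac12\langle(\beta'-\tfrac H2)\Delta_k,\Delta_k\rangle+\theta_k\langle(\beta-H)\Delta_k,\Delta_{k+1}\rangle .$$
By diagonalization and compactness, it suffices to prove
$$\theta^2(\beta-\chi)^2<(\beta-\chi/2)(\beta'-\chi/2)\qquad(0\le\chi\le\|A\|^2).$$
Note that $\beta,\beta'>\chi/\sigma$. If $\beta\le\chi$, the inequality follows from
$$\theta(\chi-\beta)\le\theta\chi(1-1/\sigma)=\chi/\sigma-\chi/2<\min\{\beta,\beta'\}-\chi/2 .$$
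If $\beta>\chi$, it is enough to have $\theta^2(\beta-\chi)<\beta'-\chi/2$. This is clear when $\beta=\beta'$. Otherwise (2.2) gives
$$\beta'-\theta^2\beta\ge(1-\theta\sigma/2)\beta'>(1/\sigma-\theta/2)\chi\ge(1/2-\theta^2)\chi .\qquad∎$$

**Lemma 2.4** *If $u_k\ge0$ and $u_{k+1}+cu_{k+1}^{1+p}\le u_k$ with $p>0$, then $u_k=O(k^{-1/p})$.*

*Proof.* We may assume $u_k>0$. The difference $u_{k+1}^{-p}-u_k^{-p}$ is at least $(2^p-1)u_1^{-p}$ if $u_{k+1}\le u_k/2$, and at least $pc\,2^{-1-p}$ otherwise. ∎

## 3. The algorithm

From now on we assume:

(i) $t=t^*$, and $y\neq0$ lies in the range of $A$;

(ii) $N\ne\{0\}$;

(iii) $0\le\theta_k\le\theta<1$ and $0<\rho_-\le\rho_k\le\rho_+<2$.

**Algorithm 1** Choose $x^0,x^1\in\mathbb R^n$ and apply (1.2) for $k\ge1$. The parameters may be chosen adaptively, in any way consistent with (iii). The resulting sequence is called a *run*.

**Remark 3.1** If $Aw^k\ne y$, then $\rho_k\le\tau_k\|A\|^2\le\rho_k\kappa^2$. If $Aw^k=y$, the value of $\tau_k$ is irrelevant, and we take it in the range under consideration. A fixed step $\tau<2/\|A\|^2$ also produces a run, for suitable $\rho_k$.

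For any sequence we write $\hat u^k=u^k+\theta_k(u^k-u^{k-1})$. Put
$$e^k=x^k-\bar x,\qquad h^k=P_Ne^k,\qquad f^k=e^k-h^k,\qquad\Delta_k=x^k-x^{k-1}.$$
A run is **exceptional** if $\|h^k\|=O(\zeta^k)$ for some $\zeta\in(0,1)$.

Let $d^k=\tau_kA^\top A\hat e^k$ and $g^k=w^k-d^k-x^{k+1}$. The vector $g^k$ is normal to $C$ at $x^{k+1}$, and $G(0)<G(\bar x)$. Hence
$$g^k=\mu_k(x^{k+1}+\alpha s^{k+1}),\qquad\mu_k\ge0,\quad s^{k+1}\in\partial\|\cdot\|_1(x^{k+1}),$$
where $\mu_k>0$ only if $G(x^{k+1})=G(\bar x)$.

**Lemma 3.2** *We have $\|e^{k+1}\|\le\|\hat e^k\|$ and $\alpha\mu_k\le\|g^k\|\le\|\hat e^k\|$. For each $\nu\in[0,1-\rho_+/2)$,*
$$\|e^{k+1}\|^2\le\|\hat e^k\|^2-\nu\|e^{k+1}-\hat e^k\|^2-c(\|Ae^{k+1}\|^2+\mu_k^2).\tag{3.1}$$
*If $\|e^{k+1}\|<r_J$, then $\bar x+\alpha s^{k+1}\in\partial\Gamma(f^{k+1})$ and*
$$(1+\mu_k)h^{k+1}=\hat h^k,\tag{3.2}$$
$$(1+\mu_k)f^{k+1}=\hat f^k-\tau_kA^\top A\hat f^k-\mu_k(\bar x+\alpha s^{k+1}),\tag{3.3}$$
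$$\Gamma(f^{k+1})+\tfrac12\|e^{k+1}\|^2\le0,\quad\text{with equality if }\mu_k>0.\tag{3.4}$$

*Proof.* Since $\langle d^k,\hat e^k\rangle=\|d^k\|^2/\rho_k$ and $\langle g^k,e^{k+1}\rangle\ge0$,
$$\|e^{k+1}\|^2\le\|\hat e^k\|^2-Q_k,\qquad Q_k=(2/\rho_+-1)\|d^k\|^2+\|g^k\|^2 .$$
If $\mu_k>0$, then $x^{k+1}\ne0$, so $\|g^k\|\ge\alpha\mu_k$. This proves the first assertions.

We have $d^k+g^k=\hat e^k-e^{k+1}$, so the Cauchy-Schwarz inequality gives $Q_k\ge(1-\rho_+/2)\|e^{k+1}-\hat e^k\|^2$. Also $\|d^k\|\ge\rho_-\|A\hat e^k\|/\|A\|$, whence $\|Ae^{k+1}\|^2+\mu_k^2\le KQ_k$. A convex combination of these two estimates yields (3.1).

If $\|e^{k+1}\|<r_J$, then $s^{k+1}$ and $\bar s$ agree on $J$. Thus $\bar x+\alpha s^{k+1}$ is orthogonal to $N$ and is a subgradient of $\Gamma$ at $f^{k+1}$. Projecting the update onto $N$ and $N^\perp$ gives (3.2) and (3.3). Finally, (3.4) is (2.1). ∎

When $h^k\ne0$, let $\delta_k=\|h^k-h^{k-1}\|/\|h^k\|$. Put $\bar\delta=(1-\theta)/2$ and $q=2\theta/(1+\theta)<1$.

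**Lemma 3.3** *(a) If $\|e^{k+1}\|<r_J$, $h^k\ne0$ and $\delta_k\le\bar\delta$, then $h^{k+1}\ne0$ and*
$$\delta_{k+1}\le q\delta_k+2\mu_k.\tag{3.5}$$
*(b) If a non-exceptional run converges to $\bar x$, then (3.5) holds for all large $k$. Moreover, $\delta_k\to0$ and $\|h^{k+1}\|/\|h^k\|\to1$.*

*(c) There is $r_*\in(0,r_J)$ with the following property. If a run converges to $\bar x$, $\sup_k\|e^k\|\le r_*$, $h^1\ne0$ and $\delta_1\le\bar\delta$, then $\delta_k\le\bar\delta$ for all $k$, and the run is non-exceptional.*

*Proof.* By (3.2),
$$(1+\mu_k)(h^{k+1}-h^k)=\theta_k(h^k-h^{k-1})-\mu_kh^k.\tag{3.6}$$
Under the hypotheses of (a), we also have $(1+\mu_k)\|h^{k+1}\|\ge\frac{1+\theta}2\|h^k\|$. Division gives (3.5).

Consequently, the inequality $\delta_k\le\bar\delta$ persists as long as $2\mu_k\le(1-q)\bar\delta$. In a convergent run $\mu_k\to0$, so persistence implies $\delta_k\to0$ and $\|h^{k+1}\|/\|h^k\|\to1$. Since $\mu_k\le3\sup_j\|e^j\|/\alpha$, this proves (c).

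It also proves (b), unless $\bar\delta\|h^k\|\le\|h^k-h^{k-1}\|$ for all large $k$. In that case (3.6) gives
$$\|h^{k+1}-h^k\|\le(\theta+\mu_k/\bar\delta)\|h^k-h^{k-1}\|,$$
and the run is exceptional. ∎

We consider three conditions on the parameters:

**(c1)** $\theta_k\|\Delta_k\|^2\le\epsilon_k$ for a prescribed summable sequence $\{\epsilon_k\}$;

**(c2)** $\{\theta_k\}$ is nondecreasing and $(2-\rho_+)(1-\theta)^2>2\theta(1+\theta)$;

**(c3)** the step-sizes satisfy (2.2).

Condition (c1) covers (1.3). Condition (c2) covers the non-inertial algorithm, and it covers (1.4) after finitely many steps. Condition (c3) holds for every fixed step $\tau<\sigma/\|A\|^2$. By Remark 3.1, it also holds if $\rho_k\equiv\rho\ge2\theta$ and $\rho\kappa^2<\sigma$.

**Lemma 3.4** *Under any one of (c1)–(c3), every run converges to $\bar x$. For each $r>0$ there is $r_0>0$ such that $\|e^0\|,\|e^1\|\le r_0$ implies $\sup_k\|e^k\|\le r$. Under (c2) or (c3), $\|e^k\|=O(k^{-1/2})$.*

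By Lemma 3.3(c), a run started at $x^0=x^1$ near $\bar x$ can therefore be exceptional only if $x^1\in\bar x+N^\perp$.

*Proof.* Assume (c1), and let $\phi_k=\|e^k\|^2$. We argue as in [1]. By (3.1),
$$\phi_{k+1}-\phi_k\le\theta_k(\phi_k-\phi_{k-1})+2\epsilon_k-c\|Ae^{k+1}\|^2 .$$
For each $k_0$, this gives
$$\sum_{k\ge k_0}[\phi_{k+1}-\phi_k]_+\le\frac{\phi_{k_0}+2\sum_{k\ge k_0}\epsilon_k}{1-\theta}.$$
Hence $\phi_k$ converges and $Ae^k\to0$, so $e^k\to0$ by Lemma 2.2. For stability, first take $k_0$ large, and then use $\|e^k\|\le3^k\max\{\|e^0\|,\|e^1\|\}$ for $k\le k_0$.

Next assume (c2). Choose $\nu<1-\rho_+/2$ with $c_0:=\nu(1-\theta)^2-\theta(1+\theta)>0$. For any sequence $u$, use the energy of [1, 7]:
$$E_k(u)=\|u^k\|^2-\theta_k\|u^{k-1}\|^2+\theta_k\big(1+\theta_k+\nu(1-\theta_k)\big)\|u^k-u^{k-1}\|^2 .$$
Minimizing over $u^{k-1}$ gives the first of the inequalities
$$c_0\|u^k\|^2\le E_k(u)\le\|u^k\|^2+2\|u^k-u^{k-1}\|^2.\tag{3.7}$$
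We have
$$\|\hat u^k\|^2=(1+\theta_k)\|u^k\|^2-\theta_k\|u^{k-1}\|^2+\theta_k(1+\theta_k)\|u^k-u^{k-1}\|^2,$$
$$\|u^{k+1}-\hat u^k\|^2\ge(1-\theta_k)\big(\|u^{k+1}-u^k\|^2-\theta_k\|u^k-u^{k-1}\|^2\big).$$
Since $\theta_k\le\theta_{k+1}$, these imply
$$E_{k+1}(u)-E_k(u)\le\|u^{k+1}\|^2-\|\hat u^k\|^2+\nu\|u^{k+1}-\hat u^k\|^2-c_0\|u^{k+1}-u^k\|^2.\tag{3.8}$$
With $u=e$, inequality (3.1) gives
$$E_{k+1}(e)\le E_k(e)-c(\|Ae^{k+1}\|^2+\|\Delta_{k+1}\|^2).$$
Together with (3.7), this proves stability and boundedness. Lemma 2.2 then yields $E_{k+1}(e)+cE_{k+1}(e)^2\le E_k(e)$, and Lemma 2.4 applies.

Finally assume (c3). Put $D_k=\|\Delta_k\|+\|\Delta_{k+1}\|$. Lemma 2.3 gives $cD_k^2\le V_k-V_{k+1}$ for $k\ge2$. Stability follows from $\|e^k\|^4\le KV_k\le KV_2$. Moreover,
$$\|\tau_kA^\top Ae^{k+1}+g^k\|=\|(I-\tau_kA^\top A)(\hat e^k-e^{k+1})\|\le D_k.\tag{3.9}$$
Pairing with $e^{k+1}$ gives $\tau_-\|Ae^{k+1}\|^2\le D_k\|e^{k+1}\|$. By Lemma 2.2, $\|Ae^{k+1}\|^3\le KD_k^2$. As $D_k$ is bounded, we get $V_{k+1}^{3/2}\le K(V_k-V_{k+1})$. Thus $V_k=O(k^{-2})$, and $\|e^k\|=O(k^{-1/2})$. ∎

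## 4. Convergence analysis

We begin with a lower bound that holds for every choice of the parameters.

**Theorem 4.1** *Every non-exceptional run that converges to $\bar x$ satisfies*
$$\liminf_{k\to\infty}\frac1{\log k}\sum_{j\le k}\|x^j-\bar x\|>0 .$$
*In particular, $\|x^k-\bar x\|$ is not $o(1/k)$.*

*Proof.* Let $S_k=\sum_{j\le k}\|e^j\|$. By Lemma 3.2, $\alpha\mu_j\le2\|e^j\|+\|e^{j-1}\|$. Summing (3.5) from a large index $k_0$ gives
$$\sum_{j=k_0+1}^k\delta_j\le K(1+S_{k-1}).$$
Since $\|h^{j-1}\|\le(1+\delta_j)\|h^j\|$, we obtain $\|e^k\|\ge\|h^k\|\ge c\exp(-KS_{k-1})$. Therefore
$$\exp(KS_k)\ge\exp(KS_{k-1})(1+K\|e^k\|)\ge\exp(KS_{k-1})+cK,$$
and the assertion follows. ∎

We next determine the exact order under (c2) or (c3).

**Theorem 4.2** *Let the problem be strict, and assume (c2) or (c3). Every exceptional run converges R-linearly. Every other run satisfies*
$$\|x^k-\bar x\|\asymp k^{-1/2},\qquad\|Ax^k-y\|\asymp k^{-1},\qquad\|f^k\|+\mu_k+\delta_k=O(\|h^k\|^2).$$

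*Proof.* We first find $\Phi_k\ge c\|f^k\|^2$ such that, for large $k$,
$$(1+c)\Phi_{k+1}+c\mu_k^2\le\Phi_k+K\|h^{k+1}\|^4.\tag{4.1}$$

Under (c2), take $\Phi_k=E_k(f)$. By (3.2),
$$\|\hat h^k\|^2-\|h^{k+1}\|^2\le3\mu_k\|h^{k+1}\|^2$$
for large $k$. Insert this in (3.1), and use Young's inequality and Lemma 2.2. The result is
$$\|f^{k+1}\|^2\le\|\hat f^k\|^2-\nu\|f^{k+1}-\hat f^k\|^2-c(\|f^{k+1}\|^2+\mu_k^2)+K\|h^{k+1}\|^4 .$$
Now (3.7) and (3.8) give (4.1).

Under (c3), take $\Phi_k=V_k$. By (3.9), $\mu_k\le K(D_k+\|Ae^{k+1}\|)$. By Lemma 3.2,
$$\langle g^k,f^{k+1}\rangle=\mu_k\big(\Gamma(f^{k+1})+\|f^{k+1}\|^2\big)\ge-\tfrac12\mu_k\|h^{k+1}\|^2 .$$
Pair the vector in (3.9) with $f^{k+1}$ and use Lemma 2.2. This gives
$$\|Ae^{k+1}\|^2\le K(D_k+\|Ae^{k+1}\|)\|h^{k+1}\|^2+KD_k\|Ae^{k+1}\| .$$
Hence $V_{k+1}+\mu_k^2\le K(D_k^2+\|h^{k+1}\|^4)$. Since $cD_k^2\le V_k-V_{k+1}$, inequality (4.1) follows.

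If the run is exceptional, (4.1) shows that $\Phi_k$ decays geometrically, and so does $e^k$. Otherwise $\|h^{k+1}\|/\|h^k\|\to1$. Dividing (4.1) by $\|h^{k+1}\|^4$ then shows that $\|f^k\|+\mu_k=O(\|h^k\|^2)$. In the same way, (3.5) gives $\delta_k=O(\|h^k\|^2)$. Thus
$$\|h^k\|^{-2}-\|h^{k-1}\|^{-2}\le(2\delta_k+\delta_k^2)\|h^{k-1}\|^{-2}=O(1),$$
so $\|h^k\|^2\ge c/k$. Lemma 3.4 supplies the matching upper bound. Finally, Lemma 2.2 and $Ae^k=Af^k$ give $\|Ae^k\|\asymp\|h^k\|^2$. ∎

We now show that the bound of Theorem 4.1 is attained.

**Theorem 4.3** *Let $0<\theta<1$, $\sigma<\rho<2$ and $\frac12<\gamma\le1$. Let $M\ge2400\,\alpha/(\rho-\sigma)^2$. Take $\rho_k\equiv\rho$, and use the rule (1.3) with $\epsilon_k=M^2(k+1)^{-2\gamma}$. Then there are a strict problem with $m=2$, $n=3$, $AA^\top=I$, and a nonempty open set of starting points $x^0=x^1$, whose runs are non-exceptional and satisfy*
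$$\|x^k-\bar x\|\asymp k^{-\gamma}.$$
*In particular, the rule (1.3) itself gives the order $1/k$ when $\lambda$ is close enough to 1.*

*Proof.* Put $a=\rho-1$, $\omega=(\rho-\sigma)/5$ and $b=\alpha/\omega$. Then $\omega<2/15$, and
$$\frac{a-4\omega}{1+\omega}\ge\frac1{1+2\theta}>\frac13,\qquad\omega M\ge96b.\tag{4.2}$$
Define $\bar c>0$ by $b=\sqrt2(\bar c+\alpha)$, and let
$$A=\begin{pmatrix}1/\sqrt2&1/\sqrt2&0\\0&0&1\end{pmatrix},\qquad y=(\sqrt2\,\bar c,0).$$
Then $\bar x=(\bar c,\bar c,0)$, $\eta=(b,0)$, $\bar s=(1,1,0)$ and $\tau_k=\rho$.

Let $z_k,h_k,v_k$ be the coordinates of $e^k$ along $(1,1,0)/\sqrt2$, $(1,-1,0)/\sqrt2$ and $(0,0,1)$. The second of these vectors spans $N$. Start at a point with
$$|z_1|<|v_1|,\qquad0<6|h_1|<|v_1|.$$
By Lemma 3.4, we may take it so close to $\bar x$ that $\sup_k\|e^k\|\le r:=\min\{r_*,\alpha/6\}$ and $8|v_1|\le\sqrt{\epsilon_1}$. The run is non-exceptional by Lemma 3.3(c). Relations (3.3) and (3.4) become
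$$(1+\mu_k)z_{k+1}=-a\hat z_k-\mu_kb,\qquad(1+\mu_k)v_{k+1}=-a\hat v_k-\mu_k\alpha s_3^{k+1},\tag{4.3}$$
$$-z_{k+1}\ge\omega|v_{k+1}|+\|e^{k+1}\|^2/(2b),\quad\text{with equality if }\mu_k>0.\tag{4.4}$$
The $z$-coordinate of $g^k$ is $\mu_k(b+z_{k+1})$, so $\mu_k\le2\|\hat e^k\|/b\le\omega$. Since $\delta_k<1$, the numbers $h_k$ keep their sign. By induction, (3.2) then gives $|h_{k+1}|\le|h_k|/(1+\mu_k)$.

Set $\ell_k=\min\{|v_1|/3,\sqrt{\epsilon_k}/24\}$. We prove by induction that
$$|z_k|\le|v_k|,\qquad|h_k|\le\ell_k\le|v_k|,\tag{4.5}$$
and that $v_kv_{k-1}<0$ and $|v_k|\ge|v_{k-1}|/3$ for $k\ge2$. This is true for $k=1$. Assume it up to $k$.

We first treat $v_{k+1}$. We have $\hat e^1=e^1$, and $|\hat v_k|=(1+\theta_k)|v_k|+\theta_k|v_{k-1}|$ for $k\ge2$. In both cases,
$$|\hat z_k|\le|\hat v_k|,\qquad\|\hat e^k\|\le2|\hat v_k|,\qquad\mu_k\alpha\le4\omega|\hat v_k|.$$
By (4.2) and (4.3), $v_{k+1}v_k<0$ and
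$$\frac{|\hat v_k|}{1+2\theta}\le|v_{k+1}|\le a|\hat v_k|.\tag{4.6}$$
In particular $|v_{k+1}|\ge|v_k|/3$, which gives $|v_2|\ge\ell_2$. Let $k\ge2$. If $\theta_k=\theta$, then (4.6) gives $|v_{k+1}|\ge\min\{|v_k|,|v_{k-1}|\}\ge\ell_{k+1}$. If $\theta_k<\theta$, then $\sqrt{\epsilon_k}\le\|\Delta_k\|\le8|v_k|$, and again $|v_{k+1}|\ge\ell_{k+1}$.

We next treat $z_{k+1}$. If $\mu_k=0$, then $|z_{k+1}|=a|\hat z_k|\le a|\hat v_k|=|v_{k+1}|$. If $\mu_k>0$, note that
$$\|e^{k+1}\|^2\le r\|\hat e^k\|\le6r|v_{k+1}|\le\alpha|v_{k+1}|.$$
Equality in (4.4) then gives $|z_{k+1}|\le\frac32\omega|v_{k+1}|\le|v_{k+1}|$.

Finally we treat $h_{k+1}$. By (4.4), $Z_j:=-z_j\ge\omega\ell_j$ for $2\le j\le k+1$. By (4.3),
$$b\mu_1\ge Z_2-|Z_1|,\qquad b\mu_j\ge Z_{j+1}+a(Z_j-|Z_{j-1}|)\quad(2\le j\le k).$$
Hence
$$b\sum_{j=1}^k\mu_j\ge\omega\sum_{j=2}^{k+1}\ell_j-2r .$$
If $\ell_j<\ell_{j-1}$, then $\ell_j=M(j+1)^{-\gamma}/24$. Thus in all cases $\log(\ell_{j-1}/\ell_j)\le48\ell_j/M$. Using $\log(1+\mu_j)\ge\mu_j/2$ and (4.2), we obtain
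$$|h_{k+1}|\le|h_1|\exp(r/b)\Big(\frac{\ell_{k+1}}{\ell_1}\Big)^{\omega M/(96b)}\le2|h_1|\frac{\ell_{k+1}}{\ell_1}\le\ell_{k+1}.$$
This completes the induction.

By (4.6), $|v_{k+1}|\le a|v_k|+\sqrt{\epsilon_k}$ with $a<1$, so $v_k=O(k^{-\gamma})$. Together with (4.5), this proves the theorem. ∎

**Remark 4.4** The threshold $\sigma$ in Theorem 4.3 is sharp. If $AA^\top=I$ and $\rho_k\equiv\rho<\sigma$, then (c3) holds. On a strict problem, every inertia rule with values in $[0,\theta]$ then gives non-exceptional runs the order $k^{-1/2}$. Theorem 4.3 is local and asymptotic, and its neighbourhood may be very small. Its faster rate also has a price: by (4.5), every iterate contains the third variable, which the solution does not.

## 5. An application to variable selection

Below the threshold $\sigma$, the algorithm selects the right variables. As in the model consistency theory of [13], the point is to show that the normalized residual tends to the dual certificate.

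**Theorem 5.1** *Let the problem be regular, and assume (c3). For every non-exceptional run, $\operatorname{supp}x^k=J$ for all large $k$. If moreover $\theta_k\to\theta_\infty$ and $\rho_k\to\rho$, then*
$$\lim_{k\to\infty}k\|x^k-\bar x\|^2=\frac{1-\theta_\infty}{\rho}\,\|A^\top\eta\|^2 .$$

*Proof.* Let $\varepsilon_k=\frac12\|h^k\|^2$. By Theorem 4.2, the sequence
$$(f^k/\varepsilon_k,\ \mu_k/\varepsilon_k,\ s^k,\ \theta_k,\ \tau_k)$$
is bounded, and $\varepsilon_{k+1}/\varepsilon_k\to1$. Every sequence of indices tending to infinity has a subsequence $\{k_i\}$ along which the terms of index $k_i+j$ converge for each $j\in\mathbb Z$. Call the limits $(\tilde f^j,\tilde\mu_j,\tilde s^j,\tilde\theta_j,\tilde\tau_j)$, and put $\tilde w^j=\tilde f^j+\tilde\theta_j(\tilde f^j-\tilde f^{j-1})$. By Lemma 3.2,
$$\tilde f^{j+1}=\tilde w^j-\tilde\tau_jA^\top A\tilde w^j-\tilde\mu_j(\bar x+\alpha\tilde s^{j+1}).\tag{5.1}$$
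Here $\bar x+\alpha\tilde s^{j+1}\in\partial\Gamma(\tilde f^{j+1})$ and $\Gamma(\tilde f^{j+1})\le-1$, with equality if $\tilde\mu_j>0$. Thus $\{\tilde f^j\}_{j\in\mathbb Z}$ is a bounded orbit of the iteration in Lemma 2.3, with $D=\{\Gamma\le-1\}$ and $\varphi(u)=\frac12\|Au\|^2$.

We first show that this orbit is constant. Its energy $V_j$ is bounded and nonincreasing, so its increments tend to zero as $j\to-\infty$. Any cluster point as $j\to-\infty$ is therefore fixed by a projected gradient step, and minimizes $\varphi$ on $D$. It follows that $V_j\le\min_D\varphi$ for all $j$. The reverse inequality is obvious. Hence all increments vanish, and $\tilde f^j\equiv F$.

We next identify $\tilde s^j$. Since $\langle\eta,AF\rangle\le\Gamma(F)\le-1$, we have $AF\ne0$. By (5.1), $\tilde\mu_j>0$ and
$$A^\top(-\tilde\tau_jAF/\tilde\mu_j)=\bar x+\alpha\tilde s^{j+1}.$$
On $J$, the right side equals $A_J^\top\eta$. As $A_J^\top$ is injective, $-\tilde\tau_jAF/\tilde\mu_j=\eta$, and so $\tilde s^{j+1}=\bar s$. The subsequence was arbitrary, so $s^k\to\bar s$. For $j\notin J$ we then have $|s_j^k|<1$ eventually, which forces $x_j^k=0$. For $j\in J$, clearly $x_j^k\neq0$ eventually.

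Finally we compute the limit. We have $-1=\Gamma(F)=\langle\eta,AF\rangle=-\tilde\mu_j\|\eta\|^2/\tilde\tau_j$. Since $AF$ is parallel to $\eta$, also $\tilde\tau_j=\rho\|\eta\|^2/\|A^\top\eta\|^2$. Thus $\mu_k/\varepsilon_k\to\mu_*:=\rho/\|A^\top\eta\|^2$. Let
$$\chi_k=\langle h^{k-1}-h^k,h^k\rangle/\|h^k\|^4 .$$
This sequence is bounded, because $\delta_k=O(\|h^k\|^2)$. By (3.2), $\chi_{k+1}=\theta_k\chi_k+\mu_*/2+o(1)$. Therefore
$$\|h^k\|^{-2}-\|h^{k-1}\|^{-2}=2\chi_k+o(1)\to\frac{\mu_*}{1-\theta_\infty}.$$
Since $\|e^k\|/\|h^k\|\to1$, the proof is complete. ∎

Above the threshold, selection can fail. We use a zigzag orbit related to the constant-step orbits of the Polyak step-size in [9]. Those worst-case orbits are unstable or neutral. Ours lie in an open trapping region and keep activating a wrong variable.

**Theorem 5.2** *Let $\lambda\in(0,1)$, $\theta_k\equiv\theta\in[0,1)$, $\rho_k\equiv\rho\in(0,\sigma)$ and $\bar\kappa>\sqrt{\sigma/\rho}$. There is a regular problem with $m=2$, $n=4$, $J=\{1,2,3\}$ and $\kappa<\bar\kappa$ with the following property. For a nonempty open set of pairs $(x^0,x^1)$, the run is non-exceptional and converges to $\bar x$, but among any three consecutive iterates one has a nonzero fourth coordinate.*

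*Proof.* We first choose the constants. For $L\in(\sigma/\rho,\bar\kappa^2)$, put
$$\mathsf t(W)=\rho\frac{1+LW^2}{1+L^2W^2},\qquad\psi(W)=(L\mathsf t(W)-1)W .$$
On $[0,\infty)$, the function $L\mathsf t$ decreases strictly from $\rho L>\sigma$ to $\rho<\sigma$. So it equals $\sigma$ at a unique $W_*>0$. As $L\downarrow\sigma/\rho$, we have $W_*\to0$ and $\psi'(W_*)\to\sigma-1>0$.

Fix $L$ with $\psi'(W_*)>0$, and take $0<W_-<W_*<W_+$ such that $\psi$ increases on $[W_-,W_+]$. Put $X_\pm=W_\pm/(1+2\theta)=(\sigma-1)W_\pm$. Then
$$\psi([W_-,W_+])\subset(X_-,X_+).\tag{5.2}$$
Set
$$B=\frac2{LW_-},\qquad K_1=\frac{10}{1-\theta},\qquad K_2=11+K_1+BX_+ .$$
Below, $\omega>0$ is sufficiently small. The constants in $O(\cdot)$ depend only on $\theta,\rho$ and the numbers just fixed.

We next define the problem. Let $b=\alpha/\omega=\sqrt3(\bar c+\alpha)$, and use the orthonormal basis
$$\mathbf u_1=\tfrac{(1,1,1,0)}{\sqrt3},\quad\mathbf u_2=\tfrac{(1,-1,0,0)}{\sqrt2},\quad\mathbf u_3=\tfrac{(1,1,-2,0)}{\sqrt6},\quad\mathbf u_4=(0,0,0,1).$$
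Let the rows of $A$ be $\mathbf u_1$ and $\sqrt L(\mathbf u_2+B\omega\mathbf u_4)$, and let $y=(\sqrt3\,\bar c,0)$. Then
$$\bar x=(\bar c,\bar c,\bar c,0),\qquad\eta=(b,0),\qquad\bar s=(1,1,1,0),\qquad N=\mathbb R\mathbf u_3.$$
The problem is regular, and $\kappa^2=L(1+B^2\omega^2)<\bar\kappa^2$.

Let $(z_k,v_k,h_k,\xi_k)$ be the coordinates of $e^k$ in this basis, so that $\xi_k=x_4^k$. Put
$$p_k=v_k+B\omega\xi_k,\qquad u_k=\xi_k-B\omega v_k .$$
Relation (3.3) becomes
$$\begin{aligned}(1+\mu_k)z_{k+1}&=(1-\tau_k)\hat z_k-\mu_kb,\\(1+\mu_k)v_{k+1}&=\hat v_k-\tau_kL\hat p_k,\\(1+\mu_k)\xi_{k+1}&=\hat\xi_k-\tau_kLB\omega\hat p_k-\mu_k\alpha s_4^{k+1},\end{aligned}\qquad\tau_k=\rho\frac{\hat z_k^2+L\hat p_k^2}{\hat z_k^2+L\kappa^2\hat p_k^2}.\tag{5.3}$$
Define
$$\ell_k=\frac{h_k^2}{2b},\qquad X_k=\frac{(-1)^kv_k}{\ell_k},\qquad Y_k=u_k-\theta u_{k-1}.$$
We claim that the following conditions pass from $k$ to $k+1$:

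1. $0<h_k\le h_{k-1}\le\omega^3\alpha$ and $\delta_k\le\omega^2$;
2. $|z_j/\ell_j+1|\le\omega$ and $X_j\in[X_-,X_+]$ for $j=k-1,k$;
3. $|u_k-u_{k-1}|\le K_1\omega\ell_k$ and $|Y_k|\le K_2\omega\ell_k$.

For $k=1$ they hold on a nonempty open set of pairs, since all the inequalities can be satisfied strictly with $u_0=u_1=0$.

Assume them at $k$. Then $u_j,\xi_j=O(\omega\ell_k)$ for $j=k-1,k$, and $\|\hat e^k\|=O(h_k)$. Hence $\|e^{k+1}\|<r_J$ and $\mu_k=O(\omega^3)$. By (3.2) and (3.5), condition 1 holds at $k+1$. Moreover,
$$h_{k+1}\le h_k/(1+\mu_k),\qquad\ell_{k\pm1}=\ell_k(1+O(\omega^2)).$$

For condition 2, put $W=(1+\theta)X_k+\theta X_{k-1}\in[W_-,W_+]$. We have $\hat z_k=-\ell_k(1+O(\omega))$, and both $\hat v_k$ and $\hat p_k$ equal $(-1)^k\ell_k(W+O(\omega))$. By (5.3),
$$\tau_k=\mathsf t(W)+O(\omega),\qquad X_{k+1}=\psi(W)+O(\omega).$$
So $X_{k+1}\in[X_-,X_+]$ by (5.2). Since $s_4^{k+1}\xi_{k+1}\ge0$, (5.3) also gives $\xi_{k+1}=O(\omega\ell_k)$. By (2.1),
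$$G(w^k-d^k)-G(\bar x)\ge b(1-\tau_k)\hat z_k+\tfrac12\hat h_k^2=b\ell_k(\tau_k+O(\omega))>0 .$$
Thus $\mu_k>0$, and equality holds in (3.4):
$$-z_{k+1}=\omega|\xi_{k+1}|+\|e^{k+1}\|^2/(2b).$$
As $|z_{k+1}|/b=O(\omega^4)$, we get $z_{k+1}=-\ell_{k+1}(1+O(\omega^2))$. This proves condition 2. The first equation in (5.3) now gives
$$\mu_kb=\ell_k(\tau_k+O(\omega))\in\Big[\frac{\rho}{2L}\ell_k,\ 3\ell_k\Big].\tag{5.4}$$

For condition 3, let $R_k=\mu_k(\alpha s_4^{k+1}+u_{k+1})$. The gradient terms in (5.3) cancel in $u_{k+1}$, leaving
$$u_{k+1}-u_k=\theta(u_k-u_{k-1})-R_k,\qquad Y_{k+1}=Y_k-R_k .$$
Since $|u_{k+1}|\le\alpha/2$, (5.4) gives $|R_k|\le5\omega\ell_k$. The choice of $K_1$ yields the first bound in condition 3. The second is immediate if $|Y_k|\le(K_2-6)\omega\ell_k$.

Otherwise $Y_{k+1}$ has the sign of $Y_k$, and $|Y_{k+1}|>(K_1+BX_+)\omega\ell_k$. The identity
$$(1-\theta)\xi_{k+1}=Y_{k+1}-\theta(u_{k+1}-u_k)+(1-\theta)B\omega v_{k+1}$$
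then shows that $s_4^{k+1}=\operatorname{sign}Y_k$. Therefore
$$|Y_{k+1}|\le|Y_k|-\frac{\mu_k\alpha}2\le\Big(K_2-\frac\rho{4L}\Big)\omega\ell_k\le K_2\omega\ell_{k+1}.$$
This proves the claim.

By (5.4) and $h_{k+1}\le h_k/(1+\mu_k)$, we have $h_k\to0$, and hence $x^k\to\bar x$. By (3.5), $\delta_k\to0$, so the run is non-exceptional.

Finally, suppose that $\xi_{k-1}=\xi_k=\xi_{k+1}=0$. Then (5.3) gives $\tau_kLB\omega|\hat v_k|\le\mu_k\alpha$. By (5.4), this implies $2=LBW_-\le1+O(\omega)$, a contradiction. ∎

**Remark 5.3** For constant parameters with $2\theta\le\rho<\sigma$, Theorems 5.1 and 5.2 show that
$$\kappa^2=\frac{2+2\theta}{(1+2\theta)\rho}$$
is the exact threshold for guaranteed selection by non-exceptional runs on regular problems. Inertia lowers this threshold. A fixed step $\tau<\sigma/\|A\|^2$ needs no restriction on $\kappa$, so the failure is caused by the norm-free step-size. We do not decide the case of equality, and for $\rho<2\theta$ we prove only the failure above the threshold.
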